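# Local Score Matching Is Generically Inconsistent for Stationary Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant diffusion models generate stationary random fields on domains of any size from a single local score network. As the receptive field grows, the smallest achievable score matching loss tends to the unrestricted optimum, and one would expect the generated field to approach the data. In this work, we show that this expectation fails even with infinite data, exact optimisation and exact integration. We prove that a) for a generic centred, bounded factor of i.i.d. noise, the optimal models converge along subsequences to every i.i.d. field, and in dimension one to every stationary process with the same range, and b) for Gaussian fields and ball-shaped receptive fields in dimension $d\ge2$, convergence is guaranteed exactly from spectral Hölder smoothness $(d-1)/2$ upwards. Below this threshold the generated variance can explode on nearly white data, for which cubic receptive fields succeed.

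## 1 Introduction

Mathieu et al. (2023) model an invariant stochastic process by combining invariant noise with an equivariant score network, and prove that the generated process is invariant. Their $\mathrm E(2)$-equivariant network is local: its output at a point depends on a bounded neighbourhood. Such a model can be trained on a bounded region and run on an unbounded one.

Symmetry alone does not say which invariant process is generated. The usual guarantees bound the sampling error by the score error summed over all coordinates (Chen et al., 2023; Benton et al., 2024), and they become vacuous on a large domain. What training controls is the error *per site*. For every stationary data law, this error vanishes for the best local network as its receptive field grows. We ask whether the generated field then converges to the data.

For autoregressive models the answer is classical. The best predictor with context length $R$ reproduces all marginals on $R+1$ consecutive sites. For a finite-valued factor of i.i.d. noise, it also converges in Ornstein's $\bar d$ distance (Ornstein, 1974).

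Diffusion models behave very differently. The data law dictates what the optimal denoiser does on inputs that the data almost never produce. That response can overshoot, so that a rare fluctuation is copied to neighbouring sites and eventually fills the domain.

We make three contributions. (a) We prove that local score matching is inconsistent for generic data. In dimension one, the set of limits of the optimal models is as large as it could possibly be. (b) We show that an arbitrarily small change to the data can make the optimal model generate a prescribed, unrelated field. (c) We find the exact smoothness threshold for Gaussian data, including the endpoint, and show that it depends on the shape of the receptive field.

## 2 Background

**Diffusion on a lattice.** Let $X\sim\mu$ be a stationary real field on $\mathbb Z^d$, and let $W$ be an independent field of i.i.d. Brownian motions. We write
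$$Y^\mu_t=tX+W_t,\qquad m_t=\mathbb E[X\mid Y_t^\mu].$$
After rescaling and reversing time, this is the Ornstein–Uhlenbeck noising process with a white limiting kernel (Montanari, 2023). The time $t$ is the signal-to-noise ratio, and the score is $m_t-Y^\mu_t/t$. By the innovation theorem (Liptser and Shiryaev, 2001),
$$\mathrm dY^\mu_t=m_t\,\mathrm dt+\mathrm dB_t,\qquad Y_0^\mu=0,\tag{1}$$
where $B$ is again a field of i.i.d. Brownian motions, called the *innovation*. Equation (1) is the exact denoising SDE.

**Local score matching.** Fix a finite window $\Omega\ni0$. Among translation-equivariant denoisers with receptive field $\Omega$, the denoising score matching loss per site is minimised by $\mathbb E[X_0\mid Y_t^\mu|_\Omega=y]$, that is, by
$$b^{\mu,\Omega}_t(y)=\frac{\int x_0\,e^{\sum_{u\in\Omega}(x_uy_u-tx_u^2/2)}\,\mu(\mathrm dx)}{\int e^{\sum_{u\in\Omega}(x_uy_u-tx_u^2/2)}\,\mu(\mathrm dx)}.\tag{2}$$
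We call the denominator $Z^\mu_t(y)$. The noised window has a positive density, so (2) is the only continuous minimiser. By martingale convergence, its loss tends to that of $m_t$ as $\Omega\uparrow\mathbb Z^d$.

The *optimal local model* $\hat Y^{\mu,\Omega}$ solves
$$\mathrm d\hat Y_t(v)=b_t^{\mu,\Omega}\big(\hat Y_t(v+\cdot)\big)\,\mathrm dt+\mathrm dB_t(v),\qquad \hat Y_0=0.\tag{3}$$
For bounded or Gaussian data the drift is Lipschitz and has finite range. Picard iteration then gives the solution as a shift-equivariant function of $B$. We use cubes $\Lambda_R=\{|v|_\infty\le R\}$ and balls $\Omega_R=\{|v|_2\le R\}$.

**Bernoulli fields.** A field is *Bernoulli* if it is a shift-equivariant measurable function of an i.i.d. field. It is a *block factor* if that function has finite range. We compare fields and trajectories through
$$\bar d(\mu,\nu)=\inf\mathbb E|X_0-X_0'|,\qquad \bar d_T(Y,Y')=\inf\mathbb E\sup_{t\le T}|Y_t(0)-Y'_t(0)|,$$
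with infima over stationary couplings. Note that $\bar d_T(Y^\mu,Y^\nu)\le T\bar d(\mu,\nu)$.

We use two facts from Ornstein theory (Ornstein, 1974; Ornstein and Weiss, 1987).

- The Bernoulli laws on $[-1,1]^{\mathbb Z^d}$ form a complete separable space under $\bar d$, in which block factors are dense.
- For $d=1$, mixing finite-state Markov chains of any order are Bernoulli, and the Markov approximations of a finite-valued Bernoulli process converge to it in $\bar d$.

Every model (3) is Bernoulli, so only Bernoulli data can be approximated in $\bar d$. We write $\mathcal B$ for the closed subspace of centred Bernoulli laws on $[-1,1]^{\mathbb Z^d}$.

## 3 Limits of optimal local models

### 3.1 Generic data

A *tilt* of $\nu$ is a law with density proportional to $\exp\sum_uf_u(x_u)$ with respect to $\nu$, for finitely many bounded functions $f_u$. The posterior in (2) is a tilt. We call a Bernoulli law on $[-1,1]^{\mathbb Z^d}$ *stable* if there is $C$ such that, under every tilt,
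$$|\mathrm{Cov}(\varphi(X_u),X_v)|\le Ce^{-|u-v|/C}\|\varphi\|_\infty\qquad\text{for all }u,v,\varphi.$$
Let $\mathcal S$ be the $\bar d$-closure of the stable laws. It contains every i.i.d. law on $[-1,1]$. For $d=1$ it contains every Bernoulli law on $[-1,1]^{\mathbb Z}$ (Lemma B.3).

Stable data are learnt correctly, as a standard Grönwall argument shows.

**Proposition 3.1 (Stable data).** *If $\nu$ is stable, then $\bar d_T(\hat Y^{\nu,\Lambda_R},Y^\nu)\le C_Te^{-R/C}$.*

Our main result shows that this behaviour is exceptional.

**Theorem 3.2 (Generic inconsistency).** *Let $d\ge1$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal B$ such that, for every $\mu\in\mathcal G$ and every $\nu\in\mathcal S$, there are radii $R_j\to\infty$ with*
$$\bar d_T\big(\hat Y^{\mu,\Lambda_{R_j}},Y^\nu\big)\to0\qquad\text{for all }T>0.$$
*For $d=1$, the laws $\nu$ on $[-1,1]^{\mathbb Z}$ reached in this way are exactly the Bernoulli laws. Moreover, for $d=1$ and every stationary $\nu$ on $[-1,1]^{\mathbb Z}$, some subsequence of the models converges weakly to $Y^\nu$.*

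Thus, for a single data law, one sequence of receptive fields generates the constant field $+1$, another generates $-1$, and a third generates independent coin flips. Along all of them the excess loss tends to zero.

The theorem follows by a category argument from the next statement, which is the core of the paper.

**Proposition 3.3 (Takeover).** *Let $\mu\in\mathcal B$, let $\nu$ be stable with mean in $(-1,1)\setminus\{0\}$, and let $\epsilon,T>0$. For every sufficiently large $R$ there is $\mu'\in\mathcal B$ with*
$$\bar d(\mu,\mu')\le12\epsilon,\qquad \bar d_T\big(\hat Y^{\mu',\Lambda_R},Y^\nu\big)\le\epsilon.$$

**Mechanism.** We mix into the data a small amount of $\nu$ and a far smaller amount of long sinusoidal waves. At high noise, isolated droplets of $\nu$ appear in the sample, as they should.

A window at the edge of a droplet is best explained by a wave. The least-squares fit of a cosine arch to a flat input overshoots at the centre, here by a factor of about $1.17$. Every site applies this fit to its own window, so the overshoot drives a travelling front.

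The droplets merge while the signal-to-noise ratio is still tiny. From then on, every relevant window attributes its input to $\nu$. The full argument is in App. C.

### 3.2 Gaussian data

Rotation equivariance favours ball-shaped receptive fields. For Gaussian data we can say exactly how much regularity these require.

Let $\mu_f$ be the centred Gaussian law with spectral density $f$ on $\mathbb T^d$. We write $C^\alpha$ for the Hölder class. For integer $\alpha$, this means that the derivatives of order $\alpha-1$ are Lipschitz.

**Theorem 3.4 (Critical smoothness).** *Let $d\ge2$.*

*(a) If $\alpha\ge(d-1)/2$, then every spectral density $f\in C^\alpha$ satisfies $\bar d_T(\hat Y^{\mu_f,\Omega_R},Y^{\mu_f})\le R^{-\alpha+o(1)}$ for all $T$.*

*(b) If $0<\alpha<(d-1)/2$, there are spectral densities $f$ arbitrarily close to $1$ in $C^\alpha$, and radii $R_j\to\infty$, such that for all $T>0$*
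$$\mathrm{Var}\,\hat Y_T^{\mu_f,\Omega_{R_j}}(0)\ge\exp\big(R_j^{(d-1)/2-\alpha-o(1)}\big).$$
*For the same densities, cubic windows succeed: $\bar d_T(\hat Y^{\mu_f,\Lambda_R},Y^{\mu_f})\to0$.*

The optimal denoiser is a nonlinear analogue of a Fourier partial sum, and the sampler exponentiates its overshoot (App. D). In (b), the learnt score has a positive Fourier multiplier at low frequencies. A Langevin corrector therefore amplifies those frequencies too.

## 4 Related work

**Local and equivariant scores.** Kamb and Ganguli (2025) and Niedoba et al. (2024) use patch posterior means such as (2) to explain the outputs of trained networks. Ambrogioni (2026) studies instabilities of spatial modes in local equivariant models as a source of pattern formation. We study the population minimiser as the window grows.

**Guarantees under decay of correlations.** Gottwald et al. (2025), Hu et al. (2025) and Xi (2026) justify local scores when the noised law or its posterior has short-range dependence. Proposition 3.1 is a result of this kind, and we claim no novelty for it. Coupling denoising SDEs through their driving noise on an infinite graph follows Nam et al. (2022).

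**Failures of locality.** Del Bono et al. (2026) observe that a local score with small error can miss critical long-wavelength behaviour. Najafgholizadeh and Afsharchi (2026) give obstructions for generators of bounded radius. In our results the radius diverges, the data are factors of i.i.d. noise, and even the one-site marginal is wrong.

**Classical ingredients.** Theorem 3.2 parallels the generic divergence and universality of trigonometric series (Kahane, 2000). Our spreading step uses the subsolution method for nonlocal growth models (Weinberger, 1982). The exponent $(d-1)/2$ is the growth rate of spherical Lebesgue constants (Il'in, 1968; Liflyand, 2006).

## 5 Discussion

We have shown that an equivariant diffusion model can minimise its loss exactly, approach the unrestricted optimum, and still generate a field unrelated to the data. A consistency theorem on unbounded domains therefore needs a hypothesis beyond small score error, or a different training objective.

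Several limitations remain. First, the failures occur along subsequences of radii, and Baire genericity says nothing about a particular dataset. Second, we treat white noise and the minimiser over all functions of the window; restricted architectures may regularise the overshoot. Third, for $d\ge2$ we prove that the limit set contains $\mathcal S$, but we do not determine it completely. Fourth, we do not know whether the models (3) can fail to converge for a block factor.

---

# Supplementary material

## A Organisation of appendices

App. B collects estimates on tilts, proves Proposition 3.1, and deduces Theorem 3.2 from Proposition 3.3. App. C proves Proposition 3.3. App. D is independent of the others and proves Theorem 3.4.

In Apps. B and C we write $\Lambda=\Lambda_R$, $N=|\Lambda|$ and $b^\lambda=b^{\lambda,\Lambda}$. Angle brackets $\langle\cdot\rangle$ denote the average over a window.

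## B Stable fields and the category argument

### B.1 Estimates on tilts

**Lemma B.1.** *Let $\lambda$ be stable or a block factor, with values in $[-1,1]$ and mean $\theta$. The following hold with $C=C(\lambda)$.*

1. *Under a tilt with all $\|f_u\|_\infty\le\delta\le1$, every coordinate has mean within $C\delta$ of $\theta$.*
2. *$\lambda(|\langle X\rangle-\theta|>x)\le2e^{-Nx^2/C}$.*
3. *If $\lambda$ is stable, then*
$$|b_t^\lambda(y)-b_t^\lambda(y')|\le C\sum_ue^{-|u|/C}|y_u-y'_u|,\qquad \mathbb E\int_0^T|m_t(0)-b^\lambda_t(Y_t^\lambda)|\,\mathrm dt\le C_Te^{-R/C}.$$

*Proof.* Suppose $\lambda$ is stable, and interpolate linearly between two tilts $(f_u)$ and $(f'_u)$. The derivative of the mean of $X_v$ is a sum of covariances, so this mean changes by at most $C\sum_ue^{-|u-v|/C}\|f_u-f_u'\|_\infty$. This gives 1 and the Lipschitz bound in 3.

For the second bound in 3, switch on the observations outside $\Lambda$. These have $\|f_u\|_\infty\le|Y_t(u)|+t$, and we pass to the limit by martingale convergence.

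For 2, the second derivative of the log moment generating function of $\sum_\Lambda X_u$ is a variance under a tilt. It is therefore at most $CN$.

Now suppose $\lambda$ is a block factor. Deleting the boundedly many $f_u$ within the dependence range of $v$ changes the tilted density by a factor $e^{O(\delta)}$. After this deletion $X_v$ has its original law, which gives 1. For 2, split $\Lambda$ into boundedly many classes of independent sites and apply the inequalities of Hölder and Hoeffding. ∎

*Proof of Proposition 3.1.* Drive (3) by the innovation of $Y^\nu$. Apply Lemma B.1(3), stationarity and Grönwall's lemma. ∎

**Lemma B.2.** *Fix $R$ and $T$. If stationary laws $\lambda_n$ on $[-1,1]^{\mathbb Z^d}$ converge weakly to $\lambda$, then $\bar d_T(\hat Y^{\lambda_n,\Lambda},\hat Y^{\lambda,\Lambda})\to0$.*

*Proof.* The drifts converge pointwise and are bounded by $1$. Their partial derivatives are covariances, so they are $1$-Lipschitz in each coordinate. Drive both models by the same $B$. Stationarity and Grönwall's lemma bound the distance by $e^{NT}\,\mathbb E\int_0^T|b_t^{\lambda_n}-b_t^\lambda|(\hat Y^{\lambda,\Lambda}_t)\,\mathrm dt$, which tends to zero. ∎

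**Lemma B.3.** *For $d=1$, stable laws are $\bar d$-dense among Bernoulli laws, and weakly dense among stationary laws, on $[-1,1]^{\mathbb Z}$.*

*Proof.* Quantise the process, resample a small fraction of its symbols uniformly, and take the Markov approximation of a large order $k$. The resulting chain is weakly close to the original process, and $\bar d$-close if that process is Bernoulli.

Grouped into blocks of length $k$, the chain has a strictly positive transition matrix $M$. Under any tilt it remains Markov, with transition probabilities proportional to $M(x,x')g_i(x')$ for some positive functions $g_i$. Any two rows have ratio at least $(\min M/\max M)^2$. Doeblin's coupling gives exponential decay of covariances, uniformly over tilts. ∎

### B.2 Proof of Theorem 3.2

Stability is preserved by the maps $x\mapsto(1-\delta)x+\delta'$ with $|\delta'|\le\delta<1$. Hence $\mathcal S$ has a countable dense set $\mathcal S_0$ of stable laws with means in $(-1,1)\setminus\{0\}$. For $\nu\in\mathcal S_0$ and $k\ge1$, put
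$$U_{\nu,k}=\{\mu\in\mathcal B:\ \bar d_k(\hat Y^{\mu,\Lambda_R},Y^\nu)<1/k\text{ for some }R\ge k\}.$$
This set is open by Lemma B.2 and dense by Proposition 3.3. By Baire's theorem, $\mathcal G=\bigcap_{\nu,k}U_{\nu,k}$ is a dense $G_\delta$. A diagonal argument extends the convergence from $\mathcal S_0$ to $\mathcal S$.

For $d=1$, Lemma B.3 and another diagonal argument give all Bernoulli laws as $\bar d_T$-limits and all stationary laws as weak limits.

Conversely, suppose that $Y^\nu$ is a $\bar d_T$-limit of the models for all $T$. Clipping $\hat Y_T/T$ to $[-1,1]$ gives Bernoulli fields within distance $T^{-1/2}+o(1)$ of $\nu$. Hence $\nu$ is Bernoulli. ∎

## C Proof of Proposition 3.3

### C.1 The perturbed law

By symmetry, assume that the mean $\theta_1$ of $\nu$ is positive. We may also decrease $\epsilon$. Set
$$\theta_0=-\frac{\epsilon\theta_1}{1-\epsilon},\qquad a=\theta_1-\theta_0,$$
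with $\epsilon$ small enough that $\theta_0-a\ge-1$. Approximate $\mu$ by a block factor, scale it by $1-4\epsilon$, and shift it. This gives a block factor $\mu_{\rm b}$ with values in $[-1,1]$, mean $\theta_0$, and $\bar d(\mu,\mu_{\rm b})\le8\epsilon$.

**Waves.** Put $\mathsf c(u)=\cos(\pi u_1/3R)$ and $\mathsf s(u)=\sin(\pi u_1/3R)$. On $\Lambda$ we have $\mathsf c\ge1/2$ and $\langle\mathsf s\rangle=\langle\mathsf{cs}\rangle=0$. As $R\to\infty$,
$$\langle\mathsf c\rangle\to0.826\ldots,\quad\langle\mathsf c^2\rangle\to0.706\ldots,\quad\langle\mathsf s^2\rangle\to0.293\ldots,\quad\langle|\mathsf s|\rangle\to0.477\ldots$$
Define the kernel $K=\mathsf c\,\mathbf 1_\Lambda/(N\langle\mathsf c^2\rangle)$. For large $R$, it satisfies $K\ge1/(2N)$ on $\Lambda$ and has total mass $\kappa\in[1.16,1.18]$.

**Lemma C.1 (Profile).** *There are $M\ge2$ and $\delta_d\in(0,0.3]$, depending only on $d$, with the following property. For $r\ge0$ let*
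$$\phi_r(v)=\tfrac14\prod_{i=1}^d\rho_r(v_i/R),\qquad\rho_r(x)=\min\{1,(r+M-|x|)_+/M\}.$$
*Then, for large $R$, we have $K*\phi_r\ge\phi_r+\delta_d$ on the cube $|v|_\infty\le(r+M)R$.*

*Proof.* Every symmetric probability kernel $k$ on $[-1,1]$ satisfies $k*\rho_r\ge(1-2/M)\rho_r$. Where $\rho_r\le1/2$, this follows from Jensen's inequality. Elsewhere it follows from the Lipschitz bound $1/M$.

Since $K/\kappa$ is a product of such kernels, $K*\phi_r\ge1.1\phi_r$ for large $M$. Also $K*\phi_r\ge c_d>0$ on the stated cube, because $\phi_r\ge\frac14(2M)^{-d}$ on a fixed fraction of each window centred there. The two bounds give $K*\phi_r-\phi_r\ge c_d/11$. ∎

Let $r_0=\delta_d/4$ and $\mathcal A=\{(p,q):r_0^2\le p^2+q^2\le1\}$. Let $\mu_{\rm w}$ be the law of $\theta_0+a(p\,\mathsf c+q\,\mathsf s)$, with $(p,q)$ uniform on $\mathcal A$. It is stationary because $\mathcal A$ is rotation invariant. It has values in $[-1,1]$ and mean $\theta_0$.

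Define
$$\ell=(\log\log R)^2,\qquad w=e^{-\ell^2},\qquad\lambda=(1-\epsilon-w)\mu_{\rm b}+\epsilon\nu+w\mu_{\rm w}.$$
The law $\lambda$ is centred. We shall prove that
$$\bar d_T(\hat Y^{\lambda,\Lambda},Y^\nu)\to0\qquad\text{as }R\to\infty.\tag{4}$$

**Why (4) suffices.** Fix a large $R$. Partition $\mathbb Z^d$ into the Voronoi cells of a sparse i.i.d. set of sites, breaking ties lexicographically. Start from a sample of $\mu_{\rm b}$. Independently in each cell, replace it by a fresh sample of $\nu$ with probability $\epsilon$, or of $\mu_{\rm w}$ with probability $w$.

The resulting law $\mu'$ is Bernoulli and centred, and it lies within $2(\epsilon+w)$ of $\mu_{\rm b}$. As the cells grow, $\mu'$ converges weakly to $\lambda$. Lemma B.2 then gives the proposition.

### C.2 Notation and a good event

Drive $\hat Y=\hat Y^{\lambda,\Lambda}$ by the innovation $B$ of $Y^\nu$. This is a stationary coupling. Fix $\eta\in(0,0.1]$, to be chosen small in App. C.5. Constants may depend on everything except $R$, and $o(1)$ terms are uniform in site and time.

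We use the clock $s=a^2Nt$ and the times
$$s_1=\ell^{3/2},\qquad s_2=\ell^3,\qquad s_3=R^{1/4}.$$
Let $t_3$ be the time corresponding to $s_3$, so that $t_3=O(R^{-3/4})$.

Let $Q_j$ be the centred cube of radius $jR\log^2R$. For a cube $P$, let $P^-$ be the cube with the same centre and with radius smaller by $R$. Shrinking $Q_{j+1}$ in this way $O(\log R)$ times leaves a cube containing $Q_j$.

Write the drift of $\hat Y$ as $\theta_0+a\beta_s$, and put $z_s=s^{-1}\int_0^s\beta$. Then
$$\hat Y_t=t(\theta_0+az_s)+B_t,\qquad s\,\partial_sz=\beta-z,\qquad|\beta|,|z|\le2/a.$$
In these units, $\mu_{\rm b}$ has mean $0$ and $\nu$ has mean $1$.

For $\varphi\in\{1,\mathsf c,\mathsf s\}$, put $n^\varphi_s(v)=a\sum_{u\in\Lambda}\varphi(u)B_t(v+u)$. For any cube $P$ of radius $R$,
$$\mathbb P\Big(\max_{v\in P,\ s'\le s}|n^\varphi_{s'}(v)|>x\Big)\le Ce^{-x^2/(Cs)}.\tag{5}$$
To see this, apply Lévy's maximal inequality to the rectangular partial sums of $B$, once in each spatial index and once in time. Summation by parts then handles the weight $\varphi$.

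The following three events hold with probability tending to one.

**(G1) Small noise.** We have $|n_s^\varphi(v)|\le\sqrt{\ell(1+s)}$ for $v\in Q_5$ and $s\le s_3$.

Indeed, apply (5) on dyadic time intervals. The failure probability is at most $C(\log R)^{2d+1}e^{-\ell/C}\to0$.

**(G2) The laws $\mu_{\rm b}$ and $\nu$ act as constants.** For windows centred in $Q_5$ and $s\le s_3$, each of these two laws has posterior mean within $o(1)$ of its prior mean $\theta$. Its likelihood $Z_t(\hat Y_t)$ is $e^{o(1)}$ times that of the constant field $\theta$.

Indeed, with high probability $t+|B_t(u)|\le R^{-1/3}$ for all $u\in Q_6$ and $t\le t_3$. By Lemma B.1(1), the vector $\mathbf m$ of posterior means in the window then has entries $\theta+O(R^{-1/3})$. Itô's formula gives
$$\mathrm d\log Z=\mathbf m\cdot\mathrm d\hat Y-\tfrac12|\mathbf m|^2\,\mathrm dt.$$
The log-ratio of the two likelihoods is therefore a drift of size $O(R^{-1/3}s_3)=o(1)$ plus a martingale with quadratic variation $O(R^{-5/12})$. Stop when the bound on $B$ fails. The exponential martingale inequality and a union bound over windows finish the proof.

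**(G3) Seeds.** Put $J=\lceil(\log\ell)^2\rceil$. Call $x$ a *seed* if
$$n^1_s(v)\ge2J-s/10\qquad\text{for all }s\ge J\text{ and }|v-x|_\infty\le JR.$$
Every site of $Q_3$ is within distance $R\sqrt{\log R}$ of a seed in $Q_3$.

To prove this, add the drift $3a\,\mathrm dt$ to $B$ on the cube of radius $(J+1)R$ about $x$, up to clock time $J$. This adds $3\min(s,J)$ to $n^1_s$. By (5) on dyadic intervals, the shifted process makes $x$ a seed with probability at least $1-CJ^de^{-J/C}\ge1/2$.

The Cameron–Martin density of the shift has second moment at most $e^{CJ^{d+1}}$. By Cauchy–Schwarz, $x$ is a seed with probability at least $e^{-CJ^{d+1}}=(\log R)^{-o(1)}$. Disjoint cubes give independent trials, and a cube of side $R\sqrt{\log R}$ contains $(\log R)^{d/2-o(1)}$ of them. A union bound over $Q_3$ proves (G3).

Until App. C.5 we work on these events, and the argument is deterministic.

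### C.3 The denoiser as a local rule

Fix a window centred in $Q_5$, and divide all likelihoods by that of the constant field $\theta_0$. By (G2), the three components of $\lambda$ have likelihoods
$$L_{\rm b}=e^{o(1)},\qquad L_\nu=e^{s(\langle z\rangle-1/2)+n^1_s+o(1)},\qquad L_{\rm w}=\frac1{|\mathcal A|}\int_{\mathcal A}e^{sF(p,q)}\,\mathrm dp\,\mathrm dq,$$
where
$$F(p,q)=pA+qS-\tfrac12\big(\langle\mathsf c^2\rangle p^2+\langle\mathsf s^2\rangle q^2\big),\qquad A=\langle\mathsf cz\rangle+\frac{n_s^{\mathsf c}}s,\quad S=\langle\mathsf sz\rangle+\frac{n_s^{\mathsf s}}s.$$
Let $\bar p$ be the mean of $p$ under the density proportional to $e^{sF}$ on $\mathcal A$. Then $\beta$ is the average of the three values
$$o(1),\qquad1+o(1),\qquad\bar p,$$
with weights proportional to $(1-\epsilon-w)L_{\rm b}$, $\epsilon L_\nu$ and $wL_{\rm w}$. In particular, $\beta,z\le1+o(1)$ on $Q_5$ up to time $s_3$.

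**Lemma C.2 (Local rule).** *Let $v\in Q_5^-$ and $\eta_0=r_0/1000$.*

1. *For $s\le s_1$, the wave component has posterior weight $o(1)$. Hence $\beta_s(v)\ge-o(1)$.*
2. *Let $s_1\le s\le s_3$, and suppose that $z_s\ge m$ on $v+\Lambda$, where $-\eta_0\le m\le1$. Then $\beta_s(v)\ge-o(1)$.*
3. *In the setting of 2, suppose also that $m\ge0.7$, or that $s\ge s_2$ and $K*z_s(v)\ge r_0$. Then*
$$\beta_s(v)\ge\min\{K*z_s(v),\ 0.3+0.7m\}-o(1).$$

*Proof.* For $s\le s_1$, (G1) gives $wL_{\rm w}\le\exp(-\ell^2+C\ell^{3/2})$. This proves 1.

For $s\ge s_1$, (G1) gives $n^\varphi_s/s=o(1)$. Suppose that $A\ge\eta_0$, and let $(p,q)$ maximise $F$ on $\mathcal A$. Comparing with $(-p,q)$ shows that $p\ge0$. There are two cases.

- If $p^2+q^2<1$, then $p\ge A/\langle\mathsf c^2\rangle$. Otherwise we could increase $F$ by increasing $p$.
- If $p^2+q^2=1$, then $|q|\le|S|/\langle\mathsf s^2\rangle$. Otherwise we could increase $F$ by decreasing $|q|$. Hence $p\ge p^2\ge1-(S/\langle\mathsf s^2\rangle)^2$.

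Since $m\le z\le1+o(1)$ and $\langle\mathsf s\rangle=0$, we have $|S|\le\frac12(1-m)\langle|\mathsf s|\rangle+o(1)$. Therefore
$$1-(S/\langle\mathsf s^2\rangle)^2\ge1-0.67(1-m)^2-o(1)\ge0.3+0.7m-o(1).$$
Also $A/\langle\mathsf c^2\rangle=K*z(v)+o(1)$.

The coefficients of $F$ lie in a compact set, and $s\to\infty$. Along any convergent sequence of coefficients, the density proportional to $e^{sF}$ concentrates on the maximisers of the limit. Consequently, uniformly over $A\ge\eta_0$,
$$\bar p\ge\min\{K*z(v),\ 0.3+0.7m\}-o(1).\tag{6}$$
This proves 2 when $A\ge\eta_0$.

If $A<\eta_0$, then $\mathsf c\ge1/2$ and $z\ge-\eta_0$ give $\langle|z|\rangle\le6\eta_0$. Hence $|A|+|S|\le13\eta_0$. At radius $r\ge r_0$ we get $F\le r(13\eta_0-0.14r)<0$. The wave weight is then $O(w)$, and 2 follows again.

In 3 we have $A\ge\eta_0$, so by (6) it suffices to show that $\mu_{\rm b}$ has weight $o(1)$. If $m\ge0.7$, then $\epsilon L_\nu\to\infty$. In the other case, $F(\min\{K*z(v),1\},0)\ge r_0^2/3$. Thus $wL_{\rm w}\ge c\exp(-\ell^2+sr_0^2/4)\to\infty$. ∎

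### C.4 Nucleation and spreading

**Step 1: no negative values.** We claim that $\beta,z\ge-o(1)$ on $Q_4$ up to time $s_3$.

Up to $s_1$ this holds on $Q_5^-$, by Lemma C.2(1). Suppose it holds on a cube $P$ up to time $s$. Since $|s\,\partial_sz|\le4/a$, we have $z\ge-\eta_0$ on $P$ until time $(1+a\eta_0/8)s$. By Lemma C.2(2), $\beta\ge-o(1)$ on $P^-$ until then.

The errors do not accumulate, because $z$ is a time average of $\beta$. Only $O(\log R)$ iterations are needed, which proves the claim.

**Step 2: a level, once reached, rises.** Put $\Delta=\eta/100$. Suppose $z_s\ge m$ on a cube $P\subset Q_4$, where $m\le1-\eta$. Assume that either $m\ge0.8$ and $s\ge s_1$, or $m\ge0.2$ and $s\ge s_2$.

By Step 1, $z\ge m-\Delta$ on $P$ during $[s,(1+\Delta)s]\cap[0,s_3]$. During this interval, Lemma C.2(3) gives on $P^-$
$$\beta\ge\min\{1.16(m-\Delta),\ 0.3+0.7(m-\Delta)\}-o(1)\ge m+\eta/4.$$
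Hence $z\ge m$ on $P^-$ throughout the interval, and $z\ge m+\Delta\eta/5$ at time $(1+\Delta)s$.

**Step 3: seeds survive until $s_2$.** Let $x\in Q_3$ be a seed. Suppose that $\beta\ge0.99$ during $(J,s]$ on a cube $P$ centred at $x$ of radius at most $JR$. This is vacuous for $s=J$.

For $s'\in[s,1.1s]$ with $s'\le s_1$, Step 1 gives $s'z_{s'}\ge0.99(s-J)-o(s)$ on $P$. On $P^-$, the seed condition then gives
$$\log L_\nu\ge0.99(s-J)-0.55s+2J-0.11s-o(s)\ge J.$$
Since $J\to\infty$ and the waves have weight $o(1)$, we get $\beta\ge0.99$ on $P^-$ during $[s,1.1s]$.

Iterating gives $z_{s_1}\ge0.9$ on a smaller cube, and Step 2 maintains this level until $s_2$. The total loss of radius is $O(R\log\ell)=o(JR)$. Hence $z_{s_2}\ge0.9$ within distance $MR$ of $x$.

**Step 4: seeds spread.** For $s_2\le s\le s_3$, Step 1 and Lemma C.2 give
$$\beta\ge\min\{K*z,0.3\}-r_0-o(1)\qquad\text{on }Q_4^-.\tag{7}$$
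Put $\sigma=\log(s/s_2)$ and $\phi=\phi_{c\sigma}(\cdot-x)$. Choose $c=c(d)>0$ so that $\phi$ is $(\delta_d/4)$-Lipschitz in $\sigma$. Its support stays well inside $Q_4$.

We claim that $z>\phi-\delta_d/10$ on $Q_4$. This holds at $\sigma=0$ by Step 3, and off the support of $\phi$ by Step 1. Consider a first time and site of equality. We have $K*\phi\le\kappa/4<0.3$, so (7) and Lemma C.1 give
$$\partial_\sigma z=\beta-z\ge K*\phi-\phi-(\kappa-1)\frac{\delta_d}{10}-r_0-o(1)\ge\frac{\delta_d}2.$$
This exceeds the growth rate of $\phi$, which is impossible at a first contact.

At $s=R^{1/8}$ we therefore have $z\ge0.2$ within distance $c'R\log R$ of each seed, for some $c'>0$. By (G3), these regions cover $Q_3$. Applying Step 2 a further $O(\log R)$ times gives
$$|z_{s_3}-1|\le\eta\qquad\text{on }Q_2.\tag{8}$$

### C.5 The model follows $\nu$

We add two more events of high probability. The first is
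$$\int_0^T|m_t(v)-b_t^\nu(Y_t^\nu(v+\cdot))|\,\mathrm dt\le e^{-\sqrt R}\qquad\text{for all }v\in Q_2,\tag{9}$$
where $m_t$ is the exact denoiser of $\nu$. This follows from Lemma B.1(3) and Markov's inequality. The second event is given by the next lemma.

**Lemma C.3.** *There are $\eta_1,c_2>0$, independent of $\eta$ and $R$, such that with high probability the following holds. For all $v\in Q_2$, all $t\in[t_3,T]$, and all $y$ within $\eta_1t$ of $Y_t^\nu(v+\cdot)$ at every site of $\Lambda$,*
$$|b^\lambda_t(y)-b^\nu_t(y)|\le Ce^{-c_2Nt}.$$

*Proof.* Let $\lambda'$ be $\mu_{\rm b}$ or $\mu_{\rm w}$, and let $H$ be the event $\langle Y_t\rangle\ge(\theta_1-a/20)t$. Every wave has window average at most $\theta_0+0.83a$. By this fact, Lemma B.1(2) and Gaussian tails, there is $c_1>0$ such that for $t\le T$
$$\mathbb P^{\lambda'}(H)\le3e^{-c_1Nt},\qquad\mathbb P^\nu(H^c)\le3e^{-c_1Nt}.$$
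Under $\mathbb P^\nu$, the likelihood ratio $G_t=Z_t^{\lambda'}/Z_t^\nu$ is a nonnegative martingale in the filtration of the window, and $\mathbb E^\nu[G_t\mathbf 1_H]=\mathbb P^{\lambda'}(H)$. Markov's inequality gives
$$\mathbb P^\nu(G_t>e^{-c_1Nt/2})\le6e^{-c_1Nt/2}.$$
Doob's inequality then gives $\sup_{t'\ge t}G_{t'}\le e^{-c_1Nt/4}$, except with probability $7e^{-c_1Nt/4}$.

Take a union bound over sites and dyadic times, using $Nt_3\ge R^{1/4}$. With high probability, $G_t\le e^{-c_1Nt/8}$ throughout. Moving each coordinate of the input by at most $\eta_1t$ changes $\log G_t$ by at most $2\eta_1Nt$. Choose $\eta_1=c_1/32$. The components other than $\nu$ then have total weight at most $(2/\epsilon)e^{-c_1Nt/16}$. ∎

For $t\le t_3$, Lemma B.1(1) and the bound on $B$ in (G2) give $b_t^\nu(Y_t^\nu)=\theta_1+o(1)$ on $Q_2$. Together with (8), (9) and $a\le1$, this gives
$$|\hat Y_{t_3}-Y_{t_3}^\nu|\le2\eta t_3\qquad\text{on }Q_2.$$

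Now advance in steps $t\to(1+\eta)t$, shrinking the cube from $P$ to $P^-$ at each step. Let $e(t)$ be the maximum of $|\hat Y_t-Y_t^\nu|$ over the current cube. Both drifts are bounded by $1$, so during a step the difference on $P$ is at most $e(t)+2\eta t$.

As long as $e(t)+2\eta t\le\eta_1t$, Lemma C.3, Lemma B.1(3) and (9) give
$$e((1+\eta)t)\le e(t)+L\eta t\,(e(t)+2\eta t)+\eta^2t,$$
where $L$ depends only on $\nu$. The discrete Grönwall lemma yields $e(t)\le C_T\eta t$, with $C_T$ independent of $\eta$. The induction therefore closes when $(C_T+2)\eta\le\eta_1$.

There are $O(\log R)$ steps, so the origin remains in the cube. Thus, with high probability,
$$\sup_{t\le T}|\hat Y_t(0)-Y_t^\nu(0)|\le(C_T+2)\eta T+2t_3.$$
The left side never exceeds $2T$. Letting $R\to\infty$ and then $\eta\to0$ proves (4). ∎

## D Proof of Theorem 3.4

### D.1 The optimal denoiser in Fourier space

Let $\Omega$ be a ball or a cube of radius $R$. Let $\Pi$ be the orthogonal projection in $L^2(\mathbb T^d)$ onto trigonometric polynomials with spectrum in $\Omega$. It is convolution with $D(\xi)=\sum_{u\in\Omega}e^{iu\cdot\xi}$. We use normalised Lebesgue measure, and write $(\cdot,\cdot)$ for the inner product.

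Put $h=1+tf$. The exact denoiser is the Fourier multiplier $k_t^*=f/h$. The denoiser (2) is the multiplier $k_t$ in the range of $\Pi$ that solves the normal equations
$$\Pi(hk_t)=\Pi f.\tag{10}$$
It is real and even. It is the projection of $k_t^*$ in $L^2(h)$, so
$$\|k_t-k_t^*\|_2\le(\max h/\min h)^{1/2}\,\|k^*_t-\Pi k^*_t\|_2.\tag{11}$$
Solving the linear equation (3) shows that $\hat Y_T$ has spectral density
$$g(\xi)=\int_0^T\exp\Big(2\int_s^Tk_t(\xi)\,\mathrm dt\Big)\mathrm ds.\tag{12}$$

Under the innovation coupling, the difference $E=\hat Y-Y^{\mu_f}$ satisfies $\dot E=k_tE+(k_t-k_t^*)Y^{\mu_f}$, with multipliers acting by convolution. The field $Y_t^{\mu_f}$ has bounded spectral density. Grönwall's lemma therefore gives
$$\bar d_T(\hat Y,Y^{\mu_f})\le C_T\exp\Big(T\sup_{t\le T}\|k_t\|_\infty\Big)\sup_{t\le T}\|k_t-k_t^*\|_2.\tag{13}$$

### D.2 Estimates on the spherical kernel

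Let $\Omega=\Omega_R$ and $\gamma=(d-1)/2$. By Parseval's identity,
$$\|(1-e^{iv\cdot\xi})D\|_2^2=|\Omega\triangle(\Omega+v)|\le C|v|R^{2\gamma}.$$
Averaging over vectors $v$ along the axes, of length at most $C/\rho$, gives
$$\int_{|\xi|\ge\rho}|D|^2\le CR^{2\gamma}/\rho.\tag{14}$$
Sum over dyadic shells, using $\|D\|_2^2\le CR^d$ for $|\xi|\le1/R$ in the first bound below and Cauchy–Schwarz in the second. For $d\ge2$ we obtain
$$\int|\xi|\,|D|^2\le CR^{2\gamma}\log R,\qquad\int_{|\xi|\le\rho}|D|\le C(\rho R)^\gamma.\tag{15}$$
In particular, $\|D\|_1\le CR^\gamma$. We also use the classical lower bound $\|D\|_1\ge cR^\gamma$, valid for $d\ge2$ (Il'in, 1968; Liflyand, 2006).

### D.3 Convergence above and at the threshold

Let $\alpha\ge\gamma$, so that $\alpha\ge1/2$. The functions $k_t^*$, $t\le T$, are bounded in $C^\alpha$. Jackson's theorem gives polynomials $\pi_t$ in the range of $\Pi$ with $\|k_t^*-\pi_t\|_\infty\le CR^{-\alpha}$.

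Put $e=k_t-\pi_t$. By (10) and (11),
$$\Pi(he)=\Pi\big(h(k_t^*-\pi_t)\big),\qquad\|e\|_2\le CR^{-\alpha}.\tag{16}$$
Evaluate the first identity at $\xi$, and write $D_\xi=D(\xi-\cdot)$. Since $e(\xi)=(e,D_\xi)$,
$$h(\xi)e(\xi)=\big(h(k_t^*-\pi_t),D_\xi\big)+\big(e,(h(\xi)-h)D_\xi\big).$$
The function $h$ is $1/2$-Hölder and at least $1$, so (15) gives
$$\|e\|_\infty\le CR^{\gamma-\alpha}\sqrt{\log R}\le C\sqrt{\log R}.$$
By (13), the distance is at most $Ce^{C\sqrt{\log R}}R^{-\alpha}$. This proves (a).

### D.4 Divergence below the threshold

**Test functions.** By (15) and the lower bound on $\|D\|_1$, there is a fixed $\rho>0$ with $\int_{|\xi|\ge\rho}|D|\ge cR^\gamma$.

Let $\chi$ be a smooth, even, compactly supported function equal to $1$ on the unit ball. Multiply the Fourier coefficients of $\mathrm{sign}(D)\mathbf 1_{|\xi|\ge\rho}$ by $\chi(\cdot/R)$. This preserves its inner product with $D$. The result is a uniformly bounded polynomial of degree $O(R)$, and it is $O(R^{-n})$ on $|\xi|\le3\rho/4$ for every $n$.

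Multiply by a fixed smooth even cutoff, normalise, and apply Bernstein's inequality. For large $R$ we obtain a smooth even function $\phi_R$, vanishing on $|\xi|\le\rho/2$, with
$$\|\phi_R\|_\infty\le1,\qquad\|\phi_R\|_{C^\alpha}\le CR^\alpha,\qquad(\phi_R,D)\ge c_0R^\gamma.$$

**The density.** Let $0<\alpha<\gamma$ and let $\delta>0$ be small. Put
$$f=1+\psi,\qquad\psi=\sum_{j\ge1}\epsilon_j\phi_{R_j},\qquad\epsilon_j=\delta2^{-j}R_j^{-\alpha}.$$
Then $\|\psi\|_\infty\le\delta$ and $\|\psi\|_{C^\alpha}\le C\delta$. We choose the radii inductively, so large that $\log R_j\ge2^j$, that $\sum_{i>j}\epsilon_i\le\delta\epsilon_j$, and that the error terms below are negligible for $t\le j$.

Take $R=R_j$, and evaluate (10) at $\xi=0$. Using $1-tk_t=1/h+t(k_t^*-k_t)$, we get
$$(1+t)k_t(0)=1+(\psi/h,D)+t\,(k_t^*-k_t,\psi D).\tag{17}$$
Let $\psi_0=\sum_{i<j}\epsilon_i\phi_{R_i}$ and $h_0=1+t+t\psi_0$. These functions are smooth and do not depend on $R_j$. We have
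$$\frac\psi h=\frac{\psi_0}{h_0}+\frac{(1+t)(\psi-\psi_0)}{hh_0},\qquad k_t^*=\frac{1+\psi_0}{h_0}+\frac{\psi-\psi_0}{hh_0},$$
and $hh_0=(1+t)^2(1+O(\delta))$.

Since $\psi_0/h_0$ is smooth and vanishes at $0$, its inner product with $D$ tends to $0$ as $R_j\to\infty$. Hence
$$(\psi/h,D)\ge\frac{(c_0-C\delta)\,\epsilon_jR^\gamma}{1+t}-o(1).$$
By (11), $\|k_t^*-k_t\|_2\le C\epsilon_j(1+t)^{-2}+O(R^{-n})$ for every $n$. By (14), $\|\psi D\|_2\le C\delta R^\gamma$. The last term of (17) is therefore at most $C\delta\epsilon_jR^\gamma/(1+t)+o(1)$ in absolute value.

The constants $c_0$ and $C$ here do not depend on $j$ or $t$. For small $\delta$ we conclude that
$$k_t(0)\ge\frac{c_0\,\epsilon_jR_j^\gamma}{2(1+t)^2}\qquad\text{for all }t\le j.$$

The polynomial $k_t$ has degree at most $R$ and bounded $L^2$ norm, so its gradient is $O(R^{d/2+1})$. Thus $k_t\ge k_t(0)-C$ on the ball of radius $R^{-d/2-1}$ about the origin. Integrating (12) over this ball gives, for $j\ge T$,
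$$\mathrm{Var}\,\hat Y_T(0)\ge c_TR_j^{-d(d/2+1)}\exp\big(c_T\,\epsilon_jR_j^\gamma\big)\ge\exp\big(R_j^{\gamma-\alpha-o(1)}\big).$$

**Cubic windows.** Fix a finite $p\ge2$ with $p>d/\alpha$. For cubes, M. Riesz's theorem gives $\|\Pi\|_{L^p\to L^p}\le C_p$ uniformly in $R$. Choose $\delta$ so that also $\delta C_p\le1/2$.

The identity in (16) still holds, and it now reads
$$(1+t)e+t\,\Pi(\psi e)=\Pi\big(h(k_t^*-\pi_t)\big).$$
Hence $\|e\|_p\le CR^{-\alpha}$. Nikol'skii's inequality gives $\|e\|_\infty\le CR^{d/p-\alpha}\to0$, and (13) proves convergence. ∎
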